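\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\e}{\varepsilon}

\title{A Short Proof of the Fragility of Sequential Implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that, in a finite environment with a full-support common prior, a finite multi-stage mechanism with observed actions implements a social choice correspondence in pure sequential equilibrium. Ball, Fudenberg, and Morris (2026) prove that if the correspondence is not Bayesian monotone, then arbitrarily small information perturbations admit pure sequential equilibria that select inadmissible decisions with nonvanishing probability. We give a short, self-contained proof of their theorem. Only one type in each group of identically behaving types trembles, and its first mistake is made more likely by a factor equal to the size of the group. On average, the group then reproduces the trembles of the unperturbed equilibrium. As a result, the perturbed beliefs never have to be written down, and one argument covers incentives on and off the equilibrium path.
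\end{abstract}

\section{Introduction}

Full implementation in pure Bayes--Nash equilibrium (BNE) requires Bayesian monotonicity. A designer who uses a multi-stage mechanism and relies on sequential equilibrium can sometimes do without this condition. \citet{BFM2026}, henceforth BFM, show that such a design is fragile. In a finite environment with a full-support prior, take a finite mechanism with observed actions that implements, in pure sequential equilibrium, a correspondence violating Bayesian monotonicity. If the players' information is perturbed slightly in a suitable way, the mechanism acquires a pure sequential equilibrium with inadmissible outcomes. We give a simpler proof of this result, stated below as Theorem~\ref{thm:main}, with the same hypotheses and conclusion.

The starting point is BFM's. The mechanism has a ``good'' sequential equilibrium and, because monotonicity fails, a ``bad'' BNE. Signals are arranged so that the players usually play the bad equilibrium and, in a rare event, play the good one. An unexpected move is taken as evidence of the rare event. The hard part is to show that this inference is consistent and that it restores the beliefs of the good equilibrium, which may be nondegenerate. BFM specify beliefs according to the set of players who have been seen to deviate. They verify incentives by cases, and then prove that trembles of two different orders generate the specified beliefs.

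We start from the trembles instead. In the rare event, a player with a given payoff type receives one of $N$ equally likely signals, all of which call for the same plan. We let just one of these signals tremble. It copies the trembles of the good equilibrium, except that its \emph{first} mistake is $N$ times as likely. Averaged over the $N$ signals, the likelihood of every history is then asymptotically what it was in the unperturbed game. Conditional on the rare event, a player therefore faces the incentives of the good equilibrium. Outside the rare event nobody trembles, so a player who has kept to their plan faces the on-path incentives of the bad equilibrium. The plan is optimal in both cases, so we need not know how the player weighs them.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:example} illustrates the trembles. Sections~\ref{sec:setting} and~\ref{sec:pert} give the definitions. Section~\ref{sec:main} states the theorem and compares the two proofs, and Section~\ref{sec:disc} concludes. The proof is in Appendix~\ref{sec:proofs}.

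\subsection{Related literature}\label{sec:lit}

Under complete information, \citet{MR1988} show that multi-stage mechanisms can implement rules that are not Maskin monotone. \citet[Theorem 3]{AFHKT2012} show that this gain is lost under small information perturbations, and \citet{CE2003} obtain a similar result for undominated Nash equilibrium. These arguments build on \citet{FKL1988}, who use rare types to rationalize off-path behavior. Attributing deviations to rare private messages is also a theme of \citet{SW2021}.

Under incomplete information, \citet{Jackson1991} proves that Bayesian monotonicity is necessary for BNE implementation, and \citet{Brusco1995}, \citet{BS1998}, and \citet{Baliga1999} study what extensive forms add. Theorem~\ref{thm:main} is Theorem~1 of BFM, and theirs is the only earlier proof that we know. We keep three of their ideas: mixing the two equilibria through a rare event, using signals that reveal this event, and re-optimizing a player's plan after the player's own deviation. Like them, we obtain the bad BNE by Jackson's argument. Checking optimality first at the histories that a player's own plan allows follows \citet{Reny1992}. The backward induction step is the standard one behind the one-shot deviation principle \citep{HJS1996,Perea2002}. All of these steps are proved below. Our contribution is the choice of trembles and the shorter verification that it permits.

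\section{Motivating example}\label{sec:example}

Player 1 has two equally likely payoff types, $x$ and $y$, and player 2 has a single payoff type. In the good equilibrium, both $x$ and $y$ open with the move In. Each trembles to Out with probability $\eta$, so after Out player 2 assigns probability $1/2$ to $x$. Suppose that player 2's response is optimal only at beliefs close to $1/2$, and that in the bad equilibrium both payoff types act as $x$ does.

Give player 1 four possible signals. The signals $(x,0)$, $(y,0)$, and $(x,1)$ call for acting as $x$, and the signal $(y,1)$ calls for acting as $y$. Usually, payoff type $\theta_1$ receives $(\theta_1,0)$. In the rare event, it receives a uniform draw from the signals that call for acting as $\theta_1$. Only $(x,1)$ and $(y,1)$ tremble, so the move Out reveals the rare event.

If both of these signals tremble with probability $\eta$, then after Out player 2 assigns to $x$ the probability
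\[
\frac{\eta/3}{\eta/3+\eta}=\frac14,
\]
which is too low. If instead $(x,1)$ trembles with probability $3\eta$, the belief returns to $1/2$. Later mistakes need no correction, because the first one has already ruled out $(x,0)$ and $(y,0)$. The general proof makes this same correction for every player and payoff type.

\section{Implementation setting}\label{sec:setting}

\paragraph{Environment}
The model is that of BFM. There are $n$ players. The set $\Theta=\prod_i\Theta_i$ of payoff-type profiles and the set $A$ of decisions are finite, and the common prior $\pi\in\Delta(\Theta)$ has full support. Player $i$ knows $\theta_i$ and has utility $u_i\colon A\times\Theta\to\mathbf{R}$. Correlation and interdependent values are permitted.

\paragraph{Social choices}
A \emph{social choice correspondence} $F$ assigns a nonempty set $F(\theta)\subseteq A$ to each $\theta$. A function $f\colon\Theta\to A$ is a \emph{selection} from $F$ if $f(\theta)\in F(\theta)$ for all $\theta$. Write $f\succsim_{\theta_i}f'$ if
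\[
\sum_{\theta_{-i}}\pi(\theta)\bigl[u_i(f(\theta),\theta)-u_i(f'(\theta),\theta)\bigr]\ge0,
\]
and $f\succ_{\theta_i}f'$ if the inequality is strict. A \emph{deception profile} is a map $\alpha(\theta)=(\alpha_i(\theta_i))_i$ with $\alpha_i\colon\Theta_i\to\Theta_i$. Let $f_{i,\bar\theta_i}(\theta)=f(\bar\theta_i,\theta_{-i})$.

\begin{defn}[Bayesian monotonicity]\label{def:BM}
$F$ is \emph{Bayesian monotone} if, whenever $f$ is a selection from $F$ and $\alpha$ is a deception profile for which $f\circ\alpha$ is not a selection, there are $i$, $\bar\theta_i\in\Theta_i$, and $f'\colon\Theta\to A$ such that
\begin{equation}\label{eq:BM}
f'\circ\alpha\succ_{\bar\theta_i}f\circ\alpha
\qquad\text{and}\qquad
f\succsim_{\theta_i}f'_{i,\alpha_i(\bar\theta_i)}\ \text{ for all }\theta_i\in\Theta_i .
\end{equation}
\end{defn}

\paragraph{Sequential implementation}
A \emph{finite multi-stage mechanism with observed actions} $(\HH,\HH',g)$ is a finite tree with nonterminal histories $\HH$, terminal histories $\HH'$, and outcome function $g\colon\HH'\to A$. At $h\in\HH$, the players simultaneously choose moves $c_i\in M_i(h)$, where $M_i(h)$ is a singleton if $i$ is inactive. The profile $c$ is observed, and the next history is $(h,c)$.

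A \emph{plan} for player $i$ is an element $m_i$ of $M_i=\prod_{h\in\HH}M_i(h)$. It \emph{allows} $h$ if it prescribes every move that $i$ makes on the way to $h$. Let $g(m;h)$ be the decision reached when the plans $m$ are followed from $h$, and let $g(m)$ be the decision reached from the initial history.

A (pure) strategy is a map $\sigma_i\colon\Theta_i\to M_i$, and $\sigma_i(\theta_i,h)$ is its move at $h$. A profile $\sigma$ is a \emph{BNE} if no payoff type can raise its interim expected utility by changing its plan. A behavioral strategy assigns to each $(\theta_j,h)$ a distribution on $M_j(h)$, and is \emph{totally mixed} if these all have full support. Its \emph{likelihood} $L_j(\theta_j,h)$ is the product of the probabilities of $j$'s moves on the way to $h$. Under a totally mixed profile, Bayes' rule gives the beliefs
\begin{equation}\label{eq:bayes0}
\mu_i(\theta_i,h)[\theta_{-i}]\ \propto\ \pi(\theta)\prod_{j\ne i}L_j(\theta_j,h).
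\end{equation}

\begin{defn}[Sequential equilibrium; \citealp{KW1982}]\label{def:SE}
A pure profile $\sigma$ and beliefs $\mu$ form a \emph{sequential equilibrium} if they satisfy two conditions.
\begin{enumerate}
\item \emph{Sequential optimality.} For all $i$, $\theta_i$, and $h\in\HH$, the plan $\sigma_i(\theta_i)$ maximizes the expectation of $u_i(g(m_i,\sigma_{-i}(\theta_{-i});h),\theta)$ under $\mu_i(\theta_i,h)$ over $m_i\in M_i$.
\item \emph{Consistency.} $(\sigma,\mu)$ is a pointwise limit of totally mixed profiles paired with their Bayesian beliefs.
\end{enumerate}
\end{defn}

The mechanism \emph{sequentially implements} $F$ if the functions $g\circ\sigma$ induced by its sequential equilibria are exactly the selections from $F$.

\section{Information perturbations}\label{sec:pert}

An \emph{information structure} $(T,t^*,P)$ consists of a finite set $T=\prod_iT_i$ of type profiles, injections $t_i^*\colon\Theta_i\to T_i$, and a prior $P\in\Delta(\Theta\times T)$ that gives every type positive probability. Player $i$ observes only $t_i$, and utilities remain functions of the decision and $\theta$. Strategies and likelihoods now depend on $t_i$, and beliefs are distributions on $\Theta\times T_{-i}$. Definition~\ref{def:SE} applies with these changes and with Bayes' rule in the form
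\begin{equation}\label{eq:bayes}
\mu_i(t_i,h)[\theta,t_{-i}]\ \propto\ P(\theta,t)\prod_{j\ne i}L_j(t_j,h).
\end{equation}
The unperturbed model corresponds to the prior $\pi\otimes t^*$, which puts mass $\pi(\theta)$ on $(\theta,t^*(\theta))$.

\begin{defn}[Convergence]
A family $(T,t^*,\pi^\e)_{\e\in(0,1)}$ of information structures \emph{converges to $\pi$} if every $\pi^\e$ has marginal $\pi$ on $\Theta$, and $\pi^\e\to\pi\otimes t^*$ in total variation as $\e\to0$.
\end{defn}

\section{Fragility of sequential implementation}\label{sec:main}

\begin{thm}[\citealp{BFM2026}]\label{thm:main}
In the environment of Section~\ref{sec:setting}, suppose that a finite multi-stage mechanism with observed actions $(\HH,\HH',g)$ sequentially implements a correspondence $F$ that is not Bayesian monotone. Then there are a family $(T,t^*,\pi^\e)_{\e\in(0,1)}$ converging to $\pi$, a pure sequential equilibrium $(\sigma^\e,\mu^\e)$ of the mechanism under each $\pi^\e$, and a profile $\theta\in\Theta$ such that
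\[
g\bigl(\sigma^\e(t^*(\theta))\bigr)\notin F(\theta)\qquad\text{for all }\e\in(0,1).
\]
\end{thm}

\begin{rem}[Countably many moves]\label{rem:count}
The theorem also holds for mechanisms with a finite horizon and countable move sets. BFM state this extension under the proviso that sequential best responses exist. The proviso is automatic because $A$ is finite.
\end{rem}

The proof rests on two lemmas. Lemma~\ref{lem:match} is the general form of the calculation in Section~\ref{sec:example}. Lemma~\ref{lem:opt} uses it to show that the intended plan is optimal, except possibly for a nontrembling type that has itself deviated. No opponent ever believes in such a type, so its remaining moves can be chosen by backward induction without affecting anyone else.

Three parts of BFM's proof are no longer needed. First, beliefs are defined as a limit of Bayesian posteriors. There is no candidate belief system to compare with that limit, so their Lemma~4 and the accompanying total variation estimates disappear. Second, Lemma~\ref{lem:match} holds for each player at every history. Hence we do not classify histories by who has been seen to deviate, and Lemma~\ref{lem:opt} replaces both their perturbed BNE lemma and their case analysis of sequential optimality. Third, the correction to the first mistake makes their third class of signals unnecessary, and a continuity argument replaces their explicit second order of trembles.

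\section{Discussion}\label{sec:disc}

The proof turns on one observation: to preserve the off-path incentives of the good equilibrium, it is enough to match its likelihoods on average within each payoff type. Our perturbations, like those of BFM, can leave a player unsure of their own payoff type, and they can correlate signals conditional on $\theta$. BFM show by example that the theorem fails if either feature is prohibited. We do not revisit those examples.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Obtaining the deception profile}
Since $F$ is not Bayesian monotone, there are a selection $f$ and a deception profile $\alpha$ such that $f\circ\alpha$ is not a selection and no triple $(i,\bar\theta_i,f')$ satisfies \eqref{eq:BM}. Let $(\hat\sigma,\hat\mu)$ be a sequential equilibrium under $\pi$ with $g\circ\hat\sigma=f$. Let $\hat\sigma^k$ be totally mixed profiles that establish its consistency, with likelihoods $\hat L^k$.

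The profile $\hat\sigma\circ\alpha$ is a BNE under $\pi$. To see this, take any $i$, $\bar\theta_i$, and $m_i$, and put $f'(\theta)=g(m_i,\hat\sigma_{-i}(\theta_{-i}))$. Since $\hat\sigma$ is optimal at the initial history and $f'$ does not depend on $\theta_i$, we have $f\succsim_{\theta_i}f'=f'_{i,\alpha_i(\bar\theta_i)}$ for all $\theta_i$. As \eqref{eq:BM} fails, $f\circ\alpha\succsim_{\bar\theta_i}f'\circ\alpha$. That is, $\bar\theta_i$ does not gain by deviating from $\hat\sigma\circ\alpha$ to $m_i$.

\paragraph{Constructing the information structures}
Let $T_i=\Theta_i\times\{0,1\}$ and $t_i^*(\theta_i)=(\theta_i,0)$. Call $(\theta_i,0)$ \emph{ordinary} and $(\theta_i,1)$ \emph{revealing}. Give each type a \emph{role} $r_i(t_i)\in\Theta_i$ and the plan $s_i(t_i)$ that goes with that role:
\[
r_i(\theta_i,0)=\alpha_i(\theta_i),\qquad r_i(\theta_i,1)=\theta_i,\qquad s_i=\hat\sigma_i\circ r_i .
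\]
Let $N_i(\theta_i)$ be the number of types with role $\theta_i$. Exactly one of them is revealing. Define $\pi^\e=(1-\e)P_0+\e P_1$, where
\[
P_0=\pi\otimes t^*,\qquad
P_1(\theta,t)=\pi(\theta)\prod_{j}\frac{\mathbf 1\{r_j(t_j)=\theta_j\}}{N_j(\theta_j)} .
\]
Every type profile has positive probability under $P_1$. Both $P_0$ and $P_1$ have marginal $\pi$ on $\Theta$, and $\pi^\e$ is within $\e$ of $P_0$ in total variation. So the family converges to $\pi$.

We have $g(s(t^*(\theta)))=f(\alpha(\theta))$, which is outside $F(\theta)$ for some $\theta$. It therefore suffices to fix $\e$ and find a sequential equilibrium $(\sigma,\mu)$ under $\pi^\e$ with $g\circ\sigma=g\circ s$.

\paragraph{Constructing the beliefs}
Define behavioral profiles $\tau^k$ as follows. An ordinary type follows $s$ without trembling. The revealing type $(\theta_j,1)$ plays $\hat\sigma^k_j(\theta_j,h)$, with one change. At each history $h$ that $\hat\sigma_j(\theta_j)$ allows, the probability of every move other than $\hat\sigma_j(\theta_j,h)$ is multiplied by $N_j(\theta_j)$, and the move $\hat\sigma_j(\theta_j,h)$ gets the remaining probability. After we discard finitely many $k$, this is a totally mixed strategy for each revealing type. Moreover, $\tau^k\to s$. Let $L^k$ denote the likelihoods of $\tau^k$.

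\begin{lem}[Matching likelihoods]\label{lem:match}
For all $j$, $\theta_j$, and $h\in\HH$, as $k\to\infty$,
\[
\frac1{N_j(\theta_j)}\sum_{t_j:\,r_j(t_j)=\theta_j}L_j^k(t_j,h)=(1+o(1))\,\hat L_j^k(\theta_j,h).
\]
\end{lem}

\begin{proof}
If $\hat\sigma_j(\theta_j)$ allows $h$, every likelihood in the display tends to $1$. If not, the ordinary types contribute zero, and we compare $L_j^k((\theta_j,1),h)$ with $\hat L_j^k(\theta_j,h)$ factor by factor. Before $j$'s first departure from $\hat\sigma_j(\theta_j)$, the factors of both tend to $1$. At the first departure, their ratio is $N_j(\theta_j)$. Afterwards, they are equal.
\end{proof}

Say that $t_j$ is \emph{live at $h$} if it is revealing or $s_j(t_j)$ allows $h$. Equivalently, $L_j^k(t_j,h)>0$. A live type that follows $s$ remains live, whatever the others do.

Define $\mu^k$ by \eqref{eq:bayes}, using $\pi^\e$ and $L^k$. The normalizing constants are positive, since every type considers it possible that all opponents are revealing. Pass to a subsequence along which $\mu^k$ converges, and call the limit $\mu$. Then $\mu_i(t_i,h)$ puts weight only on opposing types that are live at $h$.

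\paragraph{Sequential optimality}
We first treat live types.

\begin{lem}[Optimality for live types]\label{lem:opt}
If $t_i$ is live at $h\in\HH$, then $s_i(t_i)$ is optimal at $h$ against $s_{-i}$ under $\mu_i(t_i,h)$.
\end{lem}

\begin{proof}
Fix a plan $m_i$, and let
\[
G(\theta,t_{-i})=u_i\bigl(g(m_i,s_{-i}(t_{-i});h),\theta\bigr)-u_i\bigl(g(s(t);h),\theta\bigr)
\]
be the gain from using it. The belief $\mu_i^k(t_i,h)$ is proportional to $(1-\e)w_0^k+\e w_1^k$, where $w_z^k(\theta,t_{-i})=P_z(\theta,t)\prod_{j\ne i}L_j^k(t_j,h)$. We consider the two components in turn.

If $t_i$ is revealing, then $w_0^k=0$. Otherwise $t_i=(\theta_i,0)$, and $\hat\sigma_i(\alpha_i(\theta_i))$ allows $h$. Ordinary types do not tremble, so $w_0^k$ is concentrated on $t=t^*(\theta)$, where it equals $\pi(\theta)$ if the path of $\hat\sigma(\alpha(\theta))$ passes through $h$ and zero if not. Thus $\sum w_0^kG$ is a positive multiple of the interim gain of $\theta_i$, in the BNE $\hat\sigma\circ\alpha$, from switching to $m_i$ once $h$ is reached. In either case, $\sum w_0^kG\le0$.

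The measure $w_1^k$ is nonzero and concentrated on $r(t)=\theta$. There, $\theta_i$ equals $\rho:=r_i(t_i)$, and $G$ is the gain of payoff type $\rho$ from using $m_i$ rather than $\hat\sigma_i(\rho)$ at $h$ against $\hat\sigma_{-i}(\theta_{-i})$. In particular, $G$ depends only on $\theta_{-i}$. Summing over $t_{-i}$ and applying Lemma~\ref{lem:match} to each opponent gives
\[
\sum_{t_{-i}}w_1^k\bigl((\rho,\theta_{-i}),t_{-i}\bigr)
=(1+o(1))\,\frac{\pi(\rho,\theta_{-i})}{N_i(\rho)}\prod_{j\ne i}\hat L_j^k(\theta_j,h).
\]
By \eqref{eq:bayes0}, these weights, once normalized, converge to $\hat\mu_i(\rho,h)$. Since $(\hat\sigma,\hat\mu)$ is sequentially optimal, the $w_1^k$-weighted average $\gamma^k$ of $G$ has a nonpositive limit.

The expectation of $G$ under $\mu_i^k(t_i,h)$ is therefore at most $\max\{\gamma^k,0\}$, which tends to $0$.
\end{proof}

We now define $\sigma$. Fix $t_i$, and let the opponents play $s_{-i}$. For nonterminal $(h,c)$, the belief $\mu_i^k(t_i,(h,c))$ is proportional to $\mu_i^k(t_i,h)$ times $\prod_{j\ne i}\tau_j^k(t_j,h)[c_j]$. Taking limits, $\mu_i(t_i,(h,c))$ is $\mu_i(t_i,h)$ conditioned on the event $s_{-i}(t_{-i},h)=c_{-i}$, whenever that event has positive probability. So, given its move at $h$, a plan's payoff at $h$ is a fixed weighted average of its payoffs at the next histories. Backward induction thus yields a plan $\sigma_i(t_i)$ that is optimal against $s_{-i}$ at every history. If $t_i$ is live at $h$, Lemma~\ref{lem:opt} shows that the move $s_i(t_i,h)$, followed by optimal play, attains the maximum. Breaking ties in favor of this move gives
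\begin{equation}\label{eq:agree}
\sigma_i(t_i,h)=s_i(t_i,h)\qquad\text{whenever $t_i$ is live at $h$.}
\end{equation}

By \eqref{eq:agree}, a type that is live at $h$ makes the same moves under $\sigma$ as under $s$ from $h$ onward, whatever the others do. Beliefs put weight only on live opponents, so $\sigma_i$ is also optimal against $\sigma_{-i}$ at every history. All types are live at the initial history, so $\sigma_i(t_i)$ and $s_i(t_i)$ allow the same histories, and $g\circ\sigma=g\circ s$.

\paragraph{Consistency}
Modify $\tau^k$ so that, at each history, an ordinary type follows $\sigma$ with probability $1-\eta$ and moves uniformly at random with probability $\eta>0$. This profile is totally mixed. Since $\sigma$ and $s$ allow the same histories, its likelihoods tend to $L^k$ as $\eta\to0$. The normalizing constants of $\mu^k$ are positive, so its beliefs tend to $\mu^k$. Choose $\eta=\eta_k<1/k$ so that these beliefs are within $1/k$ of $\mu^k$. As $k\to\infty$, the beliefs converge to $\mu$. The profiles converge to $\sigma$, because $\sigma=s$ for revealing types by \eqref{eq:agree}. Hence $(\sigma,\mu)$ is a sequential equilibrium. \qed

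\subsection{Proof of Remark~\ref{rem:count}}

Now $\HH$ is countable. Finiteness of the mechanism was used in four places.
\begin{enumerate}
\item \emph{Defining $\tau^k$.} At each $(\theta_j,h)$, the modified probabilities form a full-support distribution for all large $k$. For the remaining $k$, use $\hat\sigma_j^k(\theta_j,h)$ unmodified. Each history has finitely many predecessors, so Lemma~\ref{lem:match} is unaffected.
\item \emph{Defining $\mu$.} Take a diagonal subsequence.
\item \emph{Backward induction.} A plan's payoff at $h$ depends only on the map from $T_{-i}$ to $A$ that it induces, and there are finitely many such maps. So an optimal plan at $h$ exists, and its move at $h$ is a maximizer in the induction step. The induction ends because the horizon is finite.
\item \emph{Consistency.} Replace the uniform distribution by any fixed full-support distribution on $M_i(h)$. Enumerate $\HH$, and choose $\eta_k<1/k$ so that beliefs are within $1/k$ of $\mu^k$ at the first $k$ histories. This gives pointwise convergence. \qed
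\end{enumerate}

\end{document}
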